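# A short convergence proof for simulated annealing with a positive symmetric generation density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekkers & Aarts showed that simulated annealing on a bounded subset of $\mathbb R^n$ concentrates, from every starting point, on the points of nearly minimal function value. Here the number of trials first tends to infinity, and the control parameter then tends to zero. We give a short, self-contained proof. Like them, we assume Metropolis acceptance and a symmetric generation density that, from each point, is positive almost everywhere. The function need only be measurable and bounded below, with near-minimal sets of positive measure. The core of the proof is one telescoping sum of variances. The only results it quotes are the Fubini–Tonelli theorem and dominated convergence.

*keywords:* simulated annealing, Metropolis algorithm, convergence of Markov chains.

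## 1. INTRODUCTION

Let $S\subset\mathbb R^n$ be a bounded measurable set, and let $f:S\to\mathbb R$ be a measurable function with finite infimum $f_{\min}$. Write $m$ for Lebesgue measure. A numerical minimization method aims at the following set.

**Definition 1.1:** For $\varepsilon>0$, the *near-minimal set* is
$$B_f(\varepsilon)=\{x\in S\mid f(x)-f_{\min}<\varepsilon\}.\quad\square$$

Simulated annealing explores $S$ with a Markov chain $X(0),X(1),\dots$, whose uphill moves are regulated by a control parameter $c>0$. The main theorem of Dekkers & Aarts [1988], hereafter DA, is their statement (2.6), repeated with its hypotheses as (2.59). Under conditions recalled in Section 2.3, it says that for every starting point and every $\varepsilon>0$,
$$\lim_{c\downarrow0}\ \lim_{k\to\infty}\Pr\{X(k)\in B_f(\varepsilon)\mid c\}>1-\varepsilon. \tag{1.1}$$

We prove that both limits exist and that the left-hand side equals 1. Our hypotheses are implied by those of DA. In particular, we assume no continuity of the generation density, and no upper or lower bound on it.

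Section 2 reviews earlier proofs and then gives the new one in full. The remaining material is supplementary. Section 3 treats DA's variant with local search steps, Section 4 discusses the scope of the argument, and the Appendix derives stronger modes of convergence.

## 2. SIMULATED ANNEALING: CONVERGENCE

### 2.1 *Origin of the Problem*

The acceptance rule is due to Metropolis et al. [1953], and its use in combinatorial minimization to Kirkpatrick, Gelatt & Vecchi [1983]. DA carried the discrete convergence theory over to continuous variables.

Statement (1.1) has two parts. At fixed $c$, the chain approaches the Boltzmann distribution. As $c\downarrow0$, that distribution concentrates on $B_f(\varepsilon)$. The second part is a standard estimate from Laplace's method (see Hwang [1980]). The difficulty lies in the first.

### 2.2 *Earlier Proofs*

The proofs of the first part that are most relevant here fall into two groups.

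– The first group draws on the general theory of Markov chains. DA take the existence of the limit from the theory of ergodic sets and cyclically moving subsets in Doob [1953]. Later treatments use Harris recurrence (Tierney [1994]), small sets (Roberts & Rosenthal [2004]) or coupling (Kulik & Scheutzow [2015]). Asmussen & Glynn [2011] obtain Harris recurrence quickly from the ergodic theorem.

– The second group argues directly, and contains the simplest complete proofs known to us. Tsvetkov, Hristov & Angelova-Slavova [2013] use self-adjointness and an inequality for positive operators to show that the even iterates of a function form a Cauchy sequence in $L^2$. They identify the limit by a variance identity, and then pass to the other iterates and to general initial densities. Forré [2026], who covers many more kernels, finds a common minorant for the images of two laws dominated by a multiple of the stationary law. He turns this into a contraction by renormalizing within a proof by contradiction, and reaches general initial laws by truncation.

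Our proof is closest to that of Tsvetkov et al., and its ingredients are classical. The variance identity also underlies the finite-state proof of Narayan & Young [2000]. Summing it is the usual orthogonality computation for martingale increments (Doob [1953]). Passing from almost every starting point to every starting point through the rejection probability is an idea used by Tierney [1994].

The simplification, which we have not seen elsewhere, is to sum the variance identity over time *under the integral sign* and then integrate out one of its two variables. This gives the existence and the value of the limit at once. No Cauchy sequence, description of invariant functions, minorant or coupling is needed.

### 2.3 *The Model*

Integrals are over $S$ unless indicated otherwise.

**Definition 2.1:** A *generation density* is a jointly measurable function $g_{xy}\ge0$ on $S\times S$ with $\int g_{xy}\,dy=1$ for every $x$. For fixed $c>0$, put
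$$p_{xy}=g_{xy}\min\{1,e^{-(f(y)-f(x))/c}\},\qquad r(x)=1-\int p_{xy}\,dy .$$
From $x$, the *annealing chain* moves to $y$ with density $p_{xy}$ and stays at $x$ with probability $r(x)$. Its *transition operator* acts on bounded measurable functions by
$$Pu(x)=\int p_{xy}\,u(y)\,dy+r(x)u(x). \tag{2.1}$$
Thus $\Pr\{X(k)\in T\mid c\}=P^k1_T(x)$ when $X(0)=x$. □

We impose three conditions:

(i) $g_{xy}=g_{yx}$ for all $x,y\in S$;

(ii) for every $x\in S$, we have $g_{xy}>0$ for almost every $y\in S$;

(iii) $m(B_f(\varepsilon))>0$ for every $\varepsilon>0$.

These follow from the hypotheses of DA, in which measurability is tacit. Condition (i) is their (2.34). Their (2.11) says that $\int_Tg_{xy}\,dy>0$ for every $x$ whenever $m(T)>0$, and taking $T=\{y\mid g_{xy}=0\}$ gives (ii). Their $f$ is continuous with a global minimum in the interior of $S$, so $B_f(\varepsilon)$ contains a ball and (iii) holds.

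**Definition 2.2:** The *Boltzmann density* is
$$q(x)=\frac{e^{-(f(x)-f_{\min})/c}}{N},\qquad N=\int e^{-(f(y)-f_{\min})/c}\,dy\in(0,m(S)].$$
We write $\langle u\rangle=\int u(x)q(x)\,dx$. □

### 2.4 *Proof of Asymptotic Convergence*

By (i), the expression
$$q(x)p_{xy}=g_{xy}\min\{q(x),q(y)\} \tag{2.2}$$
is symmetric in $x$ and $y$. Integrating (2.1) against $q$ therefore shows that $q$ is stationary:
$$\langle Pu\rangle=\langle(1-r)u\rangle+\langle ru\rangle=\langle u\rangle. \tag{2.3}$$

**Theorem 2.1:** *Assume (i) and (ii), and fix $c>0$. For every bounded measurable $u$ and every $x\in S$,*
$$\lim_{k\to\infty}P^ku(x)=\langle u\rangle .$$

**Proof:** Subtracting a constant, we may assume $\langle u\rangle=0$. Put $u_k=P^ku$. Then $|u_k|\le\sup|u|$, and $\langle u_k\rangle=0$ by (2.3).

After one trial from $x$, the value of $u_k$ has mean $u_{k+1}(x)$. Writing its variance in two ways, and dropping the nonnegative contribution of a rejection, gives
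$$\int p_{xy}\,\bigl(u_{k+1}(x)-u_k(y)\bigr)^2dy\ \le\ P(u_k^2)(x)-u_{k+1}(x)^2 .$$
Integrate against $q(x)$. By (2.3) the right-hand side becomes $\langle u_k^2\rangle-\langle u_{k+1}^2\rangle$, which telescopes. Hence
$$\iint q(x)\,p_{xy}\sum_{k=0}^\infty\bigl(u_{k+1}(x)-u_k(y)\bigr)^2\,dy\,dx\ \le\ \langle u^2\rangle<\infty. \tag{2.4}$$
By (ii) the weight $q(x)p_{xy}$ is positive almost everywhere, so the series converges almost everywhere. Thus, for almost every $x$,
$$u_{k+1}(x)-u_k(y)\to0\quad\text{for almost every }y .$$
Integrate this against $q(y)$. Since $\langle u_k\rangle=0$, dominated convergence yields
$$u_{k+1}(x)\to0\quad\text{for almost every }x. \tag{2.5}$$

Now let $x\in S$ be arbitrary. In
$$u_{k+1}(x)=\int p_{xy}\,u_k(y)\,dy+r(x)u_k(x),$$
the integral tends to 0 by (2.5) and dominated convergence. So the finite number $L=\limsup_k|u_k(x)|$ satisfies $L\le r(x)L$. Since $r(x)<1$ by (ii), we have $L=0$. □

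**Theorem 2.2:** *Assume (i)–(iii). Let $\varepsilon>0$ and $\beta=m(B_f(\varepsilon/2))/m(S)$. For every starting point and every $c>0$, the following limit exists and satisfies*
$$\lim_{k\to\infty}\Pr\{X(k)\notin B_f(\varepsilon)\mid c\}\ \le\ \beta^{-1}e^{-\varepsilon/(2c)}. \tag{2.6}$$
*Consequently the double limit in (1.1) equals 1.*

**Proof:** Apply Theorem 2.1 to the indicator of $S\setminus B_f(\varepsilon)$. The limit exists and equals
$$\frac1N\int_{S\setminus B_f(\varepsilon)}e^{-(f(y)-f_{\min})/c}\,dy\ \le\ \frac{m(S)\,e^{-\varepsilon/c}}{m(B_f(\varepsilon/2))\,e^{-\varepsilon/(2c)}},$$
where we bounded $N$ below by integrating over $B_f(\varepsilon/2)$ only. This is (2.6). By (iii) we have $\beta>0$, so the bound tends to 0 as $c\downarrow0$. □

The main theorem of DA is now proved.

## 3. SIMULATED ANNEALING: LOCAL SEARCH STEPS

For their computations, DA mix uniform generation with descent steps. This destroys symmetry, and they treat it separately in their Theorem 3.1. That result also has a short proof, by two standard devices: Doeblin's contraction and a drift inequality (see Meyn & Tweedie [2009]).

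**Definition 3.1:** Let $0<t\le1$, and let $LS:S\to S$ be measurable with $f(LS(x))\le f(x)$ for all $x$. The chain $Y(k)$ has transition operator
$$Qu(x)=t\,Pu(x)+(1-t)\,u(LS(x)),$$
where $P$ is given by (2.1) with $g_{xy}=1/m(S)$. □

DA's range for $t$ formally includes 0. That value must be excluded, since descent alone may stay at a non-global local minimum forever.

**Theorem 3.1:** *Assume (iii), and let $\varepsilon$ and $\beta$ be as in Theorem 2.2. For every starting point and every $c>0$, the following limit exists and satisfies*
$$\lim_{k\to\infty}\Pr\{Y(k)\notin B_f(\varepsilon)\mid c\}\le\frac{2c}{\varepsilon\beta}. \tag{3.1}$$
*Consequently the double limit in (1.1) equals 1 for $Y$ as well.*

**Proof:** Since $f(x)\ge f_{\min}$, we have $p_{xy}\ge Nq(y)/m(S)$. Put $a=tN/m(S)\in(0,1]$. For bounded measurable $u$, the value $Qu(x)$ is then $a\langle u\rangle$ plus the integral of $u$ against a nonnegative measure of mass $1-a$. Hence
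$$\sup Qu-\inf Qu\le(1-a)(\sup u-\inf u).$$
The nested intervals $[\inf Q^ku,\sup Q^ku]$ therefore shrink to a point, and $E\,u(Y(k))$ converges.

Now take $F=\min\{f-f_{\min},\varepsilon\}$. A move that does not raise $f$ does not raise $F$. A proposal that raises $f$ by $d>0$ is accepted with probability $e^{-d/c}$, so it raises $F$ by at most $de^{-d/c}\le c$ in expectation. From a point outside $B_f(\varepsilon)$, a uniform proposal lands in $B_f(\varepsilon/2)$ with probability $\beta$. It is then accepted and lowers $F$ by at least $\varepsilon/2$. Thus
$$E\,F(Y(k+1))-E\,F(Y(k))\le t\Bigl(c-\tfrac12\varepsilon\beta\,\Pr\{Y(k)\notin B_f(\varepsilon)\mid c\}\Bigr).$$
The left-hand side tends to 0 as $k\to\infty$, which gives (3.1). □

## 4. CONCLUDING DISCUSSION

Under conditions (i)–(iii), the single estimate (2.4) replaces the ergodic theory behind (1.1). Symmetry serves only to make $q$ stationary. Positivity serves only to remove the weight in (2.4) and to ensure $r(x)<1$.

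Three assumptions of DA were not needed: that $f$ is uniformly continuous, that it has finitely many local minima, and that $g$ is independent of $c$. Given (i) and (ii), condition (iii) is also necessary. Indeed, if $m(B_f(\varepsilon))=0$, then Theorem 2.1 makes the inner limit in (1.1) zero for that $\varepsilon$ and all smaller ones.

Like the original theorem, the result concerns an iterated limit. Theorem 2.2 gives no rate in $k$ and no guarantee for a finite cooling schedule.

## APPENDIX

On their way to (1.1), DA state that the stationary density is unique and that the $k$-step densities converge to it. Several of the papers in Section 2.2 prove convergence in total variation. We did not need these facts, but we show here how they relate to Theorem 2.1. Assume (i) and (ii), and fix $c>0$ and $X(0)=x$.

*Uniqueness.* If $\rho$ is a stationary probability measure, then $\rho(T)=\int P^k1_T\,d\rho\to\langle1_T\rangle$. So $\rho$ has density $q$.

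*Total variation.* Let $v$ range over the measurable functions with $|v|\le1$ and $\langle v\rangle=0$. For bounded $h$, (2.2) gives $\langle h\,Pv\rangle=\langle v\,Ph\rangle$. Theorem 2.1 and dominated convergence then give
$$\sup_v|\langle h\,P^kv\rangle|\le\bigl\langle\,|P^kh-\langle h\rangle|\,\bigr\rangle\to0 .$$
Replacing $h$ by $h'$ changes the left-hand side by at most $\langle|h-h'|\rangle$. By truncation, that side therefore tends to 0 whenever $\langle|h|\rangle<\infty$.

Take $h(y)=p_{xy}/q(y)$. By (2.1), the numbers $D_k=\sup_v|P^kv(x)|\le1$ satisfy $D_{k+1}\le o(1)+r(x)D_k$, so $D_k\to0$. Choosing $v=1_T-\langle1_T\rangle$, we obtain
$$\sup_T\Bigl|\Pr\{X(k)\in T\mid c\}-\int_Tq(y)\,dy\Bigr|\to0. \tag{A.1}$$

*Densities.* Apart from an atom of mass $r(x)^k$ at $x$, the law of $X(k)$ has a density $p^{(k)}_{xy}$, given by $p^{(1)}_{xy}=p_{xy}$ and
$$p^{(k+1)}_{xy}=\int p^{(k)}_{xz}p_{zy}\,dz+r(y)\,p^{(k)}_{xy}+r(x)^kp_{xy}. \tag{A.2}$$
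By (A.1), $\int|p^{(k)}_{xy}-q(y)|\,dy\to0$. This is DA's (2.15) in the $L^1$ sense.

If $y\mapsto g_{xy}$ is bounded, convergence also holds at every $y$. In that case $h(y)=p_{xy}/q(y)\le g_{xy}/q(x)$ is bounded. Equations (A.2) and (2.2), followed by Theorem 2.1 and dominated convergence for the sum, give
$$\frac{p^{(k)}_{xy}}{q(y)}=\sum_{j=0}^{k-1}r(x)^j\,P^{k-1-j}h(y)\ \longrightarrow\ \frac{\langle h\rangle}{1-r(x)}=1 .$$

Under DA's hypotheses alone, the densities need not converge at every point. Take $S=(-1,1)$, $f(x)=x^2$ and $g_{xy}=\tfrac12$, except that $g_{0y}=g_{y0}=1/(4\sqrt{|y|})$ for $y\ne0$. Then $r(0)>0$ and
$$p^{(2)}_{00}\ge\int\frac{e^{-z^2/c}}{16|z|}\,dz=\infty ,$$
so (A.2) gives $p^{(k)}_{00}=\infty$ for all $k\ge2$. This does not affect (1.1).
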